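\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\xd}{x^\dagger}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}

\title{\bf How much faster than $\ell^1$-regularization can the elastic net be?\\
All pairs of convergence exponents for quasi-sparse solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the worst-case errors of elastic-net regularization and $\ell^1$-regularization for a linear equation $Ax=y$, where $A$ is an arbitrary injective and bounded operator from $\ell^2$ to a Hilbert space. Let $\kappa_\eta$ and $\kappa_{\ell^1}$ be the exact H\"older exponents of the two methods under the discrepancy principle on the class $|\xd_k|\le k^{-\mu-1}$. We prove that a pair of exponents occurs for some operator if and only if both lie in $[0,2\mu/(2\mu+1)]$ and $\kappa_{\ell^1}\ge\mu\kappa_\eta/(\mu+1-\kappa_\eta)$. Thus the quadratic term can raise the order of convergence, by an amount that corresponds to at most one additional order of decay, and it can also destroy every H\"older rate. The necessity follows from a non-asymptotic comparison principle, which needs neither source conditions nor variational inequalities. The principle holds on every solid class of solutions and for any number of additional $\ell^q$-penalties, and it extends to all parameter choices that depend continuously on the data.
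\end{abstract}

\noindent{\bf MSC2020 subject classification:} 65J20, 47A52

\medskip
\noindent{\bf Keywords:} Linear ill-posed problems, quasi-sparsity, elastic-net regularization, $\ell^1$-regularization, multi-parameter regularization, exact convergence rates.

\section{Introduction}\label{s1}

This paper is concerned with the operator equation
\begin{equation}\label{eq:op}
Ax=y,\qquad x\in\ell^2,\quad y\in Y,
\end{equation}
where $Y$ is a real Hilbert space and $A:\ell^2\to Y$ is linear, bounded and injective. The solution $\xd$ has to be recovered from data $y$ with $\|y-A\xd\|\le\delta$. We assume that it is \emph{quasi-sparse}: it belongs to $\ell^1$, but may have infinitely many nonzero components. Writing $\|\cdot\|_r$ for the norm of $\ell^r$, the two standard methods for this task are $\ell^1$-regularization,
\begin{equation}\label{eq:l1}
\tfrac12\|Ax-y\|^2+\gamma\|x\|_1\to\min,
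\end{equation}
and elastic-net regularization with a weight $\eta>0$,
\begin{equation}\label{eq:en}
\tfrac12\|Ax-y\|^2+\beta\left(\eta\|x\|_1+\tfrac12\|x\|_2^2\right)\to\min.
\end{equation}

The elastic net was introduced by Zou and Hastie \cite{ZH05} to handle groups of strongly correlated columns, and it was analyzed as a regularization method in \cite{JLS09}. For sparse solutions both methods converge linearly under suitable conditions (cf.~\cite{GHS08,JLS09}). Rates for \eqref{eq:l1} with quasi-sparse solutions were first obtained in \cite{BFH13}. They have the form $\cO(\varphi(\delta))$ with
\begin{equation}\label{eq:phi}
\varphi(\delta)=\inf_{n\in\N}\Big(\sum_{k>n}|\xd_k|+\delta\sum_{k\le n}\|f^{(k)}\|\Big),
\end{equation}
provided that the unit vectors satisfy $e^{(k)}=A^*f^{(k)}$. This condition was weakened in \cite{FH15} and removed in \cite{FG18}, with other constants in place of the second sum. Converse results are known for operators that satisfy a two-sided estimate with respect to a weighted $\ell^2$-norm (cf.~\cite{MH21}).

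Our starting point is the work of Chen, Hofmann and Zou \cite{CHZ17}, who set the two methods against each other. They proved the rate $\cO(\varphi(\delta)+\psi(\delta))$ for \eqref{eq:en}, where $\psi$ measures the classical smoothness of $\xd$. This bound is never better than the one for \eqref{eq:l1}. However, two upper bounds cannot tell which method is faster. Can the quadratic term improve the order of convergence? If so, by how much, and how much harm can it do?

We answer these questions completely on the H\"older scale. Consider the worst-case $\ell^1$-error under the discrepancy principle on the class $|\xd_k|\le k^{-\mu-1}$, and write the exact exponent of \eqref{eq:l1} as $\mu/(\mu+\nu)$ with $\frac12\le\nu\le\infty$. Theorem~\ref{thm:main} states that the possible exact exponents of \eqref{eq:en} are precisely the numbers
\begin{equation}\label{eq:intro}
0\le\kappa_\eta\le\min\Big\{\frac{\mu+1}{\mu+1+\nu},\ \frac{2\mu}{2\mu+1}\Big\}.
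\end{equation}
The second term in the minimum is a limit for every method. The first says that the quadratic term is worth at most one additional order of decay, and that it is worth exactly this much for some operators.

The upper bound comes from a comparison principle (Theorem~\ref{thm:comp}). In its simplest form it relates the worst-case errors of the two methods by
\begin{equation}\label{eq:introcomp}
E^{\ell^1}(\delta)\le C\inf_{n\in\N}\Big(\sigma_n+n\,E^{\rm elastic\ net}(\delta/n)\Big),
\end{equation}
where $\sigma_n$ is the best $n$-term approximation error of the class and $C$ is an absolute constant. In comparison with \eqref{eq:phi}, the error of the competing method has taken the place of all assumptions on the operator. The proof converts each instance on which $\ell^1$-regularization has a large error into an instance, with less noise, on which the competitor has a large error.

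Related comparisons exist in finite dimensions. Hebiri and van de Geer \cite{HG11} give error bounds for the elastic net that remain useful for correlated designs, whereas \cite{ACV17} shows that it lacks robust sparse recovery in compressed sensing. Sparsity measures are compared with respect to exact recovery from noise-free data in \cite{GN07}, and the $\ell^1$-norm is shown in \cite{TGV21} to be optimal for criteria based on restricted isometry constants. We are not aware of an earlier inequality between the actual errors of the two methods that holds for all operators.

In section~\ref{s2} we fix the setting and collect standard facts. The comparison principle is proved in section~\ref{s3} for general multi-parameter penalties. Section~\ref{s4} derives convergence rates for \eqref{eq:l1} from it. In section~\ref{s5} we construct compact operators for all pairs of exponents in \eqref{eq:intro}.

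\section{Problem setting and basic assumptions}\label{s2}

For $S\subset\N$, the sequence $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Besides the elastic net we admit the penalties
\begin{equation}\label{eq:pen}
P_{\alpha,\beta}(x):=\alpha\|x\|_1+\sum_{k=1}^\infty\rho(|x_k|),\qquad
\rho(s):=\sum_{i=1}^L\frac{\beta_i}{q_i}s^{q_i},
\end{equation}
with parameters $(\alpha,\beta)\in\Pi:=[0,\infty)\times(0,\infty)^L$. The first term is omitted if $\alpha=0$. For $L=1$ and $q_1=2$ we obtain the elastic net and, if $\alpha=0$, classical Tikhonov regularization.

\begin{assumption}\label{ass}
\begin{itemize}\item[]
\item[(a)] The operator $A:\ell^2\to Y$ is linear, bounded and injective.
\item[(b)] The solution belongs to a set $\M\subset\ell^1$ which is \emph{solid}, i.e., $x\in\M$ and $|z_k|\le|x_k|$ for all $k$ imply $z\in\M$.
\item[(c)] The exponents satisfy $1<q_1\le\dots\le q_L<\infty$ and $q_1\le2$.
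\end{itemize}
\end{assumption}

\begin{remark}
Item (b) expresses that our knowledge of the solution concerns only the size of its components. It holds for sets of $s$-sparse sequences, for the usual decay classes, and for the box $\{x:|x_k|\le|\xd_k|\}$ of a single element. The bound \eqref{eq:phi} is uniform on this box.
\end{remark}

Quasi-sparsity is measured by
$$\sigma_n:=\sup_{x\in\M}\ \inf_{|S|\le n}\|x-x_S\|_1 .$$
The worst-case error of a reconstruction map $R$ in the norm of $\ell^r$, $1\le r\le\infty$, is
$$E_r(R,\delta):=\sup\big\{\|R(y)-\xd\|_r:\ \xd\in\M,\ \|y-A\xd\|\le\delta\big\}.$$

Our proofs use an auxiliary family of penalties. For $h\in\ell^1$ we set
\begin{equation}\label{eq:lift}
P^h_{\alpha,\beta}(x):=\alpha\|x\|_1+\sum_k\phi_k(x_k),\qquad
\phi_k(s):=\begin{cases}\rho(|s|+|h_k|)-\rho(|h_k|)&\mbox{if } sh_k>0,\\ \rho(|s|)&\mbox{otherwise}.\end{cases}
\end{equation}
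Each $\phi_k$ is convex, satisfies $\phi_k(s)\ge\rho(|s|)$, and is jointly continuous in $(s,h_k,\beta)$. The functional $P^h_{\alpha,\beta}$ is finite on $\ell^1$, and $P^0_{\alpha,\beta}=P_{\alpha,\beta}$. The following facts are standard (cf.~\cite{JLS09} for the elastic net). We give the argument so that \eqref{eq:lift} is covered.

\begin{proposition}\label{pro:basic}
Let $P=P^h_{\alpha,\beta}$, or $P=\gamma\|\cdot\|_1$ with $\gamma>0$.
\begin{itemize}
\item[(i)] The functional $T(x)=\frac12\|Ax-y\|^2+P(x)$ has a unique minimizer $x\in\ell^2$. It is characterized by the condition that, for each $k$, the number $[A^*(y-Ax)]_k$ is a subgradient at $x_k$ of the part of $P$ that depends on $x_k$.
\item[(ii)] The minimizer depends weakly continuously on $y\in Y$ and on $(\alpha,\beta,h)\in\Pi\times\ell^1$, respectively on $\gamma$. Its residual $\|Ax-y\|$ depends continuously on them.
\item[(iii)] Let $\tau>1$ and $\|y-A\xd\|\le\delta$ for some $\xd\in\ell^1$. Then $P$ has a unique minimizer $D_P^\delta(y)$ on the set $\{x:\|Ax-y\|\le\tau\delta\}$. It is zero if $\|y\|\le\tau\delta$. Otherwise there is $\lambda>0$ for which the minimizer of $\frac12\|Ax-y\|^2+\lambda P(x)$ has residual $\tau\delta$. Every such minimizer equals $D_P^\delta(y)$.
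\end{itemize}
\end{proposition}

\begin{proof}
The functional $T$ is weakly lower semi-continuous, coercive on $\ell^2$ since $q_1\le2$, and strictly convex since $A$ is injective. The condition in (i) is necessary by variation of single components, and it is sufficient by summation of the subgradient inequalities.

For (ii), let $T_i$ belong to a convergent sequence of data and parameters. The minimizers $x^i$ are bounded in $\ell^2$. For finitely supported $z$ we have $\limsup T_i(x^i)\le\lim T_i(z)=T(z)$, so truncation gives $\limsup T_i(x^i)\le\min T$. Along a weakly convergent subsequence, the residual term and, by Fatou's lemma, the penalty term are lower semi-continuous. Hence every weak cluster point minimizes $T$, and both terms converge.

In (iii), comparison with $\xd$ shows that the residual is smaller than $\tau\delta$ for small $\lambda$. Comparison with $0$ shows that it tends to $\|y\|$ as $\lambda\to\infty$. So $\lambda$ exists by (ii). An element whose residual and penalty are not larger than those of this minimizer is itself a minimizer, and therefore coincides with it.
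\end{proof}

We write $x_\gamma(y)$ for the minimizer of \eqref{eq:l1} and $x_{\alpha,\beta}(y)$ for the minimizer with penalty $P_{\alpha,\beta}$. The map $D^\delta_P$ is Tikhonov regularization with the \emph{discrepancy principle}, where $\tau>1$ is fixed. For $P=\|\cdot\|_1$ we denote it by $D^\delta_{\ell^1}$. Since $x_\gamma(y)=0$ for large $\gamma$, we always have $D^\delta_{\ell^1}(y)=x_\gamma(y)$ for some $\gamma>0$.

\section{A comparison principle for multi-parameter regularization}\label{s3}

We need three lemmas. The first removes the part that the exact and the $\ell^1$-regularized solution have in common. It rests on the familiar fact that the optimality condition for \eqref{eq:l1} involves only the residual and the signs of the minimizer (cf.~\cite{Fuchs04}).

\begin{lemma}\label{lem:common}
Let $\xd\in\M$ and $x=x_\gamma(y)$ with $\|x\|_1\le\|\xd\|_1$, and put $v:=y-Ax$. Let $c_k$ be the median of $0$, $x_k$ and $\xd_k$, and set $u:=\xd-c$ and $w:=x-c$. Then $|u_k|\le|\xd_k|$ for all $k$, and
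\begin{equation}\label{eq:uw}
u\in\M,\qquad u_kw_k\le0\ \ \mbox{for all }k,\qquad\|w\|_1\le\|u\|_1 .
\end{equation}
In particular, $\|x-\xd\|_1\le2\|u\|_1$. Moreover, for all $t>0$ and $\alpha\ge0$ the element $tw$ minimizes $\frac12\|A\cdot-y'\|^2+\alpha\|\cdot\|_1$ for the data
\begin{equation}\label{eq:yprime}
y':=A(tw)+\frac{\alpha}{\gamma}v=A(tu)+t(y-A\xd)-\Big(t-\frac\alpha\gamma\Big)v .
\end{equation}
\end{lemma}

\begin{proof}
If $x_k\xd_k>0$, then $u_k=0$ or $w_k=0$. Otherwise $c_k=0$. In both cases $u_kw_k\le0$, $|u_k|=|\xd_k|-|c_k|$ and $|w_k|=|x_k|-|c_k|$, which gives \eqref{eq:uw}. The error bound and the identity in \eqref{eq:yprime} follow from $w-u=x-\xd$. Each $w_k$ is zero or has the sign of $x_k$. Hence the subgradient $A^*v/\gamma$ of the $\ell^1$-norm at $x$ is also a subgradient at $tw$, and this proves the last assertion.
\end{proof}

Scaling by $t<1$ lowers the noise level. It also shrinks the solution, and thereby weakens the effect of $\rho$. The next lemma restores this effect: the penalty \eqref{eq:lift} can be imitated by a suitable shift of the exact solution.

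\begin{lemma}\label{lem:shift}
Let $z$ minimize $\frac12\|A\cdot-y'\|^2+P^h_{\alpha,\beta}$, let $g:=A^*(y'-Az)$, and define
\begin{equation}\label{eq:m}
m_k:=\sgn(h_k)\,\min\Big\{|h_k|,\ (\rho')^{-1}\big(\max\{g_k\sgn(h_k)-\alpha,0\}\big)\Big\}.
\end{equation}
Then $z+m=x_{\alpha,\beta}(y'+Am)$.
\end{lemma}

\begin{proof}
The shift does not change the residual. So we have to check that $g_k$ is a subgradient of $\alpha|\cdot|+\rho(|\cdot|)$ at $z_k+m_k$. This is clear if $h_k=0$, and by symmetry we may assume $h_k>0$. If $z_k>0$, then $g_k=\alpha+\rho'(z_k+h_k)$ and $m_k=h_k$. If $z_k<0$, then $g_k=-\alpha-\rho'(|z_k|)$ and $m_k=0$. If $z_k=0$, then $-\alpha\le g_k\le\alpha+\rho'(h_k)$. In this case either $|g_k|\le\alpha$ and $m_k=0$, or $m_k>0$ and $g_k=\alpha+\rho'(m_k)$.
\end{proof}

\begin{lemma}\label{lem:key}
Let $u,w$ satisfy \eqref{eq:uw}, let $0<t\le1$, and let $z$ be the minimizer from Lemma~\ref{lem:shift} for $h:=(1-t)u$. Assume that
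\begin{equation}\label{eq:better}
\tfrac12\|A(tw)-y'\|^2+\alpha\|tw\|_1\le\tfrac12\|Az-y'\|^2+\alpha\|z\|_1 .
\end{equation}
Then, with $e:=z-tu$ and $C_0:=8\cdot4^{1/(q_1-1)}$, we have for all $n\in\N$ and $1\le r\le\infty$
\begin{equation}\label{eq:key}
\|u\|_1\le\max\Big\{4\sigma_n,\ \frac4t\,n^{1-1/r}\|e\|_r,\ C_0\,n\|e\|_r\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $U:=\|u\|_1$, $d:=\|e\|_\infty$ and $z^s:=z+s(tw-z)$ for $0<s\le1$. By convexity, the functional in \eqref{eq:better} is not larger at $z^s$ than at $z$. The minimality of $z$ therefore gives
$$\sum_k\frac{\phi_k(z^s_k)-\phi_k(z_k)}{s}\ge0 .$$
The quotients decrease as $s\downarrow0$ and are summable for $s=1$. By monotone convergence, the directional derivatives $\phi_k'(z_k;tw_k-z_k)$ have a nonnegative sum.

Let $K:=\{k:z_ku_k>0\}$. For $k\in K$ we have $z_kw_k\le0$, so the derivative is at most $-\rho'(|z_k|+|h_k|)|z_k|$. For $k\notin K$, the function $\phi_k$ equals $\rho(|\cdot|)$ on the segment from $z_k$ to $tw_k$, and $|z_k|\le|e_k|\le d$. Here the derivative is at most $t\rho'(d)|w_k|$. Consequently,
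\begin{equation}\label{eq:var}
\sum_{k\in K}\rho'\big(|z_k|+(1-t)|u_k|\big)\,|z_k|\le t\,\rho'(d)\,U .
\end{equation}

Suppose that \eqref{eq:key} fails. Among the indices of the $n$ largest values $|u_k|$, let $S$ contain those with $|u_k|\ge U/(4n)$. Then
$$\|u_S\|_1\ge U-\sigma_n-\frac U4\ge\frac U2,\qquad \|e_S\|_1\le\frac{tU}4,\qquad d<4^{-1/(q_1-1)}\frac U{8n}.$$
For $k\in S$ we have $|z_k|+(1-t)|u_k|\ge|u_k|-d\ge U/(8n)$. Since $|e_k|\ge t|u_k|$ outside $K$, we also have
$$\sum_{k\in S\cap K}|z_k|\ge\sum_{k\in S}\big(t|u_k|-|e_k|\big)\ge\frac{tU}4 .$$
Thus \eqref{eq:var} yields $\rho'(U/(8n))\le4\rho'(d)$. But $\rho'$ is strictly increasing and satisfies $\rho'(\lambda s)\le\lambda^{q_1-1}\rho'(s)$ for $0\le\lambda\le1$. So the bound for $d$ implies $4\rho'(d)<\rho'(U/(8n))$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:comp}
Under Assumption~\ref{ass}, let $\delta>0$, $n\in\N$, $1\le r\le\infty$ and $\delta_n:=\delta n^{-1/r}$. The following estimates hold with a constant $C$ that depends only on $q_1$.
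\begin{itemize}
\item[(a)] \emph{(Discrepancy principle.)} For every penalty $P=P_{\alpha,\beta}$,
$$E_1(D^\delta_{\ell^1},\delta)\le C\big(\sigma_n+n\,E_r(D_P^{\delta_n},\delta_n)\big).$$
\item[(b)] \emph{(Discrepancy principle with data-dependent weights.)} If $R(y)=D^\delta_{P(y)}(y)$, where the penalty $P(y)$ of the form \eqref{eq:pen} depends on $y$ in an arbitrary way, then
$$E_1(D^\delta_{\ell^1},\delta)\le C\big(\sigma_n+n\,E_\infty(R,\delta)\big).$$
\item[(c)] \emph{(Continuous parameter choices.)} If $R(y)=x_{\pi(y)}(y)$ with a continuous map $\pi:Y\to\Pi$, then there is a parameter choice $\gamma(y)>0$ such that $R_1(y):=x_{\gamma(y)}(y)$ satisfies
$$E_1(R_1,\delta)\le C\big(\sigma_n+n\,E_r(R,\delta_n)\big).$$
\end{itemize}
\end{theorem}

\begin{proof}
In each part, let $E$ denote the worst-case error on the right-hand side. We fix $\xd\in\M$ and $y$ with $\|y-A\xd\|\le\delta$.

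(a) We apply Lemma~\ref{lem:common} to $x=D^\delta_{\ell^1}(y)=x_\gamma(y)$, with $t:=n^{-1/r}$ and with $t\gamma$ in place of $\alpha$. Then $\|y'-A(tu)\|\le\delta_n$ and $tw=x_{t\gamma}(y')$. It suffices to estimate $\|u\|_1$.

If $\|y'\|\le\tau\delta_n$, then $D_P^{\delta_n}(y')=0$. Hence $t\|u\|_r\le E$ and
$$\|u\|_1\le\sigma_n+n^{1-1/r}\|u\|_r\le\sigma_n+nE.$$

Now let $\|y'\|>\tau\delta_n$. Then $x\ne0$, since otherwise $w=0$ and $y'=tv$. So $\|v\|=\tau\delta$, and $tw$ has residual $\tau\delta_n$, i.e., $tw=D^{\delta_n}_{\ell^1}(y')$. Put $h:=(1-t)u$. By Proposition~\ref{pro:basic}(iii) there is $\lambda>0$ such that the minimizer $z$ for the data $y'$ and the penalty $\lambda P^h_{\alpha,\beta}=P^h_{\lambda\alpha,\lambda\beta}$ also has residual $\tau\delta_n$. Therefore $\|tw\|_1\le\|z\|_1$, and \eqref{eq:better} holds for the parameters $(\lambda\alpha,\lambda\beta)$.

Lemma~\ref{lem:shift} shows that $z+m=D_P^{\delta_n}(y'+Am)$. The element $tu+m$ belongs to $\M$ because $|m_k|\le(1-t)|u_k|$, and its image lies within $\delta_n$ of $y'+Am$. Hence $e=(z+m)-(tu+m)$ satisfies $\|e\|_r\le E$. Lemma~\ref{lem:key} completes the proof of (a).

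(b) For $r=\infty$ the preceding argument has $t=1$ and $h=m=0$. It then evaluates the competing method only at $y'$, which does not depend on $P$. So we may take $P=P(y')$.

(c) Let $t:=n^{-1/r}/3$. Choose $\gamma_0>0$ such that $x_{\gamma_0}(y)$ is the solution given by the discrepancy principle with $\tau=2$, and put $v_0:=y-Ax_{\gamma_0}(y)$. The norm $\|x_\gamma(y)\|_1$ is nonincreasing in $\gamma$, so it is at most $\|\xd\|_1$ for all $\gamma\ge\gamma_0$.

For $(\alpha,\beta)\in\Pi$ we apply Lemma~\ref{lem:common} with $\gamma:=\max\{\gamma_0,\alpha/t\}$, and then Lemma~\ref{lem:shift} with $h:=(1-t)u$. Condition \eqref{eq:better} holds by Lemma~\ref{lem:common}. By \eqref{eq:yprime},
\begin{equation}\label{eq:ytilde}
\tilde y(\alpha,\beta):=y'+Am=A(tu+m)+t(y-A\xd)-\max\{t-\alpha/\gamma_0,0\}\,v_0 .
\end{equation}
These are data for $tu+m\in\M$ with noise at most $3t\delta=\delta_n$.

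We claim that $\tilde y:\Pi\to Y$ is continuous. By Proposition~\ref{pro:basic}(ii), each $u_k$ is continuous in $\alpha$. As $|u_k|\le|\xd_k|$, the element $u$ is continuous in $\ell^1$, and then $y'$ is continuous in $Y$. Hence $z$ is weakly continuous, and each $g_k$ and $m_k$ in \eqref{eq:m} is continuous. The claim follows from $|m_k|\le|\xd_k|$.

The box $\{x:|x_k|\le|\xd_k|\}$ is compact in $\ell^1$, so by \eqref{eq:ytilde} the range of $\tilde y$ lies in a compact subset of $Y$. Thus $\pi\circ\tilde y$ maps $\Pi$ into a compact convex subset of $\Pi$. By Brouwer's theorem it has a fixed point $(\alpha,\beta)$. At this point $R(\tilde y)=z+m$, so that $\|e\|_r\le E$. For the corresponding $\gamma$, Lemma~\ref{lem:key} gives
$$\|x_\gamma(y)-\xd\|_1\le2\max\{4\sigma_n,\,12nE,\,C_0nE\}.$$

It remains to remove the dependence of $\gamma$ on $\xd$. For each $y$ that can occur we select one $\xd\in\M$ with $\|y-A\xd\|\le\delta$ and define $\gamma(y)$ as above. Let $\hat x\in\M$ be any other such element. The vector $ty$ lies within $\delta_n$ of both $A(t\xd)$ and $A(t\hat x)$, whence $t\|\xd-\hat x\|_r\le2E$. It follows that
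$$\|\xd-\hat x\|_1\le2\sigma_n+(2n)^{1-1/r}\,2E/t\le2\sigma_n+12nE,$$
and the triangle inequality proves (c).
\end{proof}

\begin{remark}
The competing parameters may depend on $A$, $\M$ and the noise level. In particular, \eqref{eq:introcomp} holds for the best weight $\eta$ at each noise level. Since $C$ is independent of $\tau$, part (a) also covers the worst case of the two-sided discrepancy principle with $1<\tau_1\le\tau_2$. Part (b) limits what can be gained by selecting a point on the discrepancy curve, as suggested at the end of \cite[\S5]{CHZ17}. For an a priori choice $\pi\equiv(\alpha,\beta)$, the rule in (c) is explicit: $\gamma=\max\{\gamma_0,3n^{1/r}\alpha\}$.
\end{remark}

\section{Application to $\ell^1$-regularization}\label{s4}

Theorem~\ref{thm:comp} turns a rate for any of the competing methods into a rate for \eqref{eq:l1}.

\begin{corollary}\label{cor:rates}
For each $\delta>0$ let $R^\delta$ be a method as in part (a) or part (c) of Theorem~\ref{thm:comp}, and assume $E_r(R^\delta,\delta)=\cO(\delta^\kappa)$ with $0<\kappa\le1$. Then $\ell^1$-regularization has a worst-case $\ell^1$-error of order
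\begin{align*}
&\cO\big(\delta^{\mu\kappa/(\mu+1-\kappa/r)}\big)&&\mbox{if }\sigma_n=\cO(n^{-\mu}),\ \mu>0,\\
&\cO\big(\delta^\kappa(\log(1/\delta))^{(1-\kappa/r)/s}\big)&&\mbox{if }\sigma_n=\cO(\exp(-n^s)),\ s>0,
\end{align*}
for a suitable parameter choice. In case (a) this choice is the discrepancy principle.
\end{corollary}

\begin{proof}
The error is bounded by a multiple of $\sigma_n+n^{1-\kappa/r}\delta^\kappa$. Take $n=\lceil\delta^{-\kappa/(\mu+1-\kappa/r)}\rceil$ and $n=\lceil(\log(1/\delta))^{1/s}\rceil$, respectively.
\end{proof}

So for exponentially decaying solutions the additional penalties gain at most a logarithmic factor over a H\"older rate of \eqref{eq:l1}.

\begin{remark}
The constant in the linear rate of \eqref{eq:l1} for sparse solutions may be very large, which was one motivation for the elastic net in \cite{JLS09}. The constant in the linear rate of the elastic net cannot be essentially smaller. Indeed, let $\sigma_n=0$ for some $n$, and let $E_1(D^\delta_P,\delta)\le K\delta$ for all $\delta>0$. Then Theorem~\ref{thm:comp}(a) with $r=1$ gives $E_1(D^\delta_{\ell^1},\delta)\le CK\delta$, with $C$ independent of $n$ and $A$.
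\end{remark}

\section{Application to elastic-net regularization}\label{s5}

In this section we fix $\mu>0$, $\eta>0$ and $\tau>1$, and we take
$$\M:=\{x:\ |x_k|\le k^{-\mu-1}\mbox{ for all }k\},\qquad \kappa_{\max}:=\frac{2\mu}{2\mu+1}.$$
Then $\sigma_n\le n^{-\mu}/\mu$. We treat both methods together by setting
$$\cR(x):=\|x\|_1+\frac\omega2\|x\|_2^2,$$
where $\omega=0$ for \eqref{eq:l1} and $\omega=1/\eta$ for \eqref{eq:en}. The \emph{exact exponents} $\kappa_{\ell^1}(A)$ and $\kappa_\eta(A)$ are the respective values of
$$\sup\{\kappa\ge0:\ E_1(D_\cR^\delta,\delta)=\cO(\delta^\kappa)\mbox{ as }\delta\to0\}.$$
This set contains $0$, because $\cR(D^\delta_\cR(y))\le\cR(\xd)$.

Our examples have a common form. Let $Y=\ell^2$, $l_k:=\log(k+2)$ and $0<\kappa\le\kappa_{\max}$, and define $a\ge0$ by $\kappa=\mu/(\mu+a+\frac12)$. We call $A$ a \emph{block operator of order $\kappa$} if it is built from pairwise disjoint finite sets $I_j=H_j\cup G_j$, $j\in\N$, as follows. We also allow that there are no blocks at all.
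\begin{itemize}
\item[(B1)] $H_j$ consists of odd numbers not smaller than $j$, and $G_j$ consists of multiples of $4$. For $k$ outside all blocks, $[Ax]_k=k^{-a}x_k/l_k$.
\item[(B2)] On $I_j$, the operator acts as $A_j/l_j$, where the matrices $A_j$ are invertible and have uniformly bounded norms.
\item[(B3)] The map $F_jx:=(A_jx)_{H_j}$ satisfies $\|F_jx\|_1\le\|x\|_1$, and $F_jx=x$ if $x$ is supported in $H_j$.
\item[(B4)] $\sum_{k\in G_j}k^{-\mu-1}\le2^{-j}\exp(-\Lambda_j)$, where $\Lambda_j\uparrow\infty$ are constants such that $\|x\|_1\le\Lambda_j\|Ax\|$ for all $x$ supported in $I_1\cup\dots\cup I_j$.
\end{itemize}
The constants $\Lambda_j$ depend only on the matrices. So (B4) can always be achieved by labelling the elements of $G_j$ with sufficiently large multiples of $4$, and we do this without further mention. Every block operator is compact and injective, and all $e^{(k)}$ lie in the range of $A^*$.

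Let $\xd\in\M$, $\|y-A\xd\|\le\delta$, $x:=D^\delta_\cR(y)$ and $e:=x-\xd$. Then
\begin{equation}\label{eq:dp}
\|Ae\|\le(\tau+1)\delta,\qquad\cR(x)\le\cR(\xd).
\end{equation}
In all upper bounds below $\delta$ is sufficiently small, and $C$ denotes constants that do not depend on $\delta$, $j$, $\xd$ and $y$. We write $f\preceq g$ for $f\le C(\log(1/\delta))^Cg$. Splitting the sum at $2^j=\delta^{-1/(s+\nu)}$ gives
\begin{equation}\label{eq:sum}
\sum_j\min\{2^{-js},\ l_j\delta\,2^{j\nu}\}\preceq\delta^{s/(s+\nu)}\qquad(s,\nu>0).
\end{equation}

Let $J:=\{j:\Lambda_j>\log(1/\delta)\}$. Then $\min J\to\infty$ as $\delta\to0$, and (B4) gives
\begin{equation}\label{eq:far}
\sum_{j\in J}\|\xd_{G_j}\|_1\le\delta .
\end{equation}
Let $F$ act as $F_j$ on the blocks with $j\in J$ and as the identity elsewhere. We set
$$\Delta:=\|Fx-\xd\|_1+\|x\|_1-\|Fx\|_1,\qquad\vartheta_j:=\|x_{G_j}\|_1,\qquad b_j:=\max_{k\in H_j}k^{-\mu-1}.$$
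The contribution $\Delta_j$ of the block $I_j$ to $\Delta$ is nonnegative by (B3), and $\sum_j\Delta_j\le\Delta$.

\begin{lemma}\label{lem:block}
For a block operator of order $\kappa$, both exact exponents are at most $\kappa$. Moreover,
\begin{align}
\|e\|_1&\le\Delta+2\sum_{j\in J}\vartheta_j,\label{eq:err}\\
\Delta&\le C\delta^\kappa\log(1/\delta)+2\omega\sum_{j\in J}b_j\min\{|H_j|b_j,\vartheta_j\}.\label{eq:Delta}
\end{align}
\end{lemma}

\begin{proof}
Consider the element of $\M$ that equals $(8n)^{-\mu-1}$ at the $n$ indices $k\equiv2\pmod4$ between $4n$ and $8n$, and vanishes elsewhere. Its $\ell^1$-norm is a fixed multiple of $n^{-\mu}$, and its image has norm at most $Cn^{-\mu-a-1/2}$. The data $y=0$ now prove the first assertion.

On a block with $j\in J$ we have $x-Fx=x_{G_j}-F_jx_{G_j}$, which gives \eqref{eq:err}.

For \eqref{eq:Delta}, put $N:=\lceil\delta^{-\kappa/\mu}\rceil$, and let $S$ be the union of $\{1,\dots,N\}$ and the blocks with $j\notin J$. On these blocks the $\ell^1$-norm of $e$ is at most $\log(1/\delta)\|Ae\|$. For the other $k\in S$ we have $|[Fe]_k|\le N^al_N|[Ae]_k|$. Moreover $\|F\xd-\xd\|_1\le2\delta$ by \eqref{eq:far}. Hence $z:=Fx$ satisfies
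$$\varepsilon:=\|(z-\xd)_S\|_1+\|\xd-\xd_S\|_1\le C\delta^\kappa\log(1/\delta).$$
As in \cite{BFH13}, the triangle inequality gives $\|z-\xd\|_1\le\|z\|_1-\|\xd\|_1+2\varepsilon$. With \eqref{eq:dp} we obtain
$$\Delta\le2\varepsilon+\|x\|_1-\|\xd\|_1\le2\varepsilon+\frac\omega2\big(\|\xd\|_2^2-\|x\|_2^2\big)
\le2\varepsilon+\omega\sum_k|\xd_k|\min\{|\xd_k|,|e_k|\}.$$
The minimum is at most $|z_k-\xd_k|+\min\{|\xd_k|,|x_k-z_k|\}$. So the last sum is at most
$$\varepsilon+N^{-\mu-1}\Delta+\delta+\sum_{j\in J}b_j\min\{|H_j|b_j,\vartheta_j\}.$$
Since $\omega N^{-\mu-1}\le\frac12$ for small $\delta$, this proves \eqref{eq:Delta}.
\end{proof}

We first construct operators that favor the elastic net, using a form of the grouping effect of \cite{ZH05}. In each block one column is almost the average of $n$ others. A small perturbation of the data causes $\ell^1$-regularization to move all the mass of the block to this column. The elastic net moves only a fraction of order $1/n$.

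\begin{lemma}\label{lem:gain}
Let $0<\kappa'<\kappa\le\kappa_{\max}$ and $\kappa'\ge\mu\kappa/(\mu+1-\kappa)$. Then there is a block operator with $\kappa_\eta(A)=\kappa$ and $\kappa_{\ell^1}(A)=\kappa'$. No choice of $\gamma$ gives \eqref{eq:l1} an exponent larger than $\kappa'$.
\end{lemma}

\begin{proof}
Write $\kappa'=\mu/(\mu+\nu)$. The assumptions give $\nu>\frac12$ and $\kappa\le(\mu+1)/(\mu+1+\nu)$. For the $j$th block we put
$$n:=2^j,\qquad s:=\lceil n^{2-2\nu}\rceil\le n,\qquad\theta:=n^{1-\nu}/\sqrt s\le1 .$$
Let $H_j$ consist of the $n$ odd numbers between $2n$ and $4n$, so that $b_j\le n^{-\mu-1}$. Choose $Z\subset H_j$ with $|Z|=s$. The set $G_j$ consists of one index $p$ and a copy $Z'=\{k':k\in Z\}$ of $Z$. With the convention $x_{k'}:=0$ for $k\in H_j\setminus Z$, we define
$$[A_jx]_k:=x_k+x_{k'}+\frac{x_p}n\ \ (k\in H_j),\qquad[A_jx]_{k'}:=\theta x_k\ \ (k\in Z),\qquad[A_jx]_p:=2^{-n}x_p .$$
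These matrices satisfy (B2) and (B3). Let $A$ be the resulting block operator of order $\kappa$.

\emph{Step 1: the lower bound for \eqref{eq:l1}.} Let $\xd$ equal $b:=(4n)^{-\mu-1}$ on $H_j$ and zero elsewhere, and take $y:=nb\,Ae^{(p)}$. Then
$$\|y-A\xd\|\le b\,(\theta\sqrt s+n2^{-n})\le Cn^{-\mu-\nu}.$$
The inner product of the column $A_je^{(p)}$ with every other column of $A_j$ equals $1/n$, and its squared norm exceeds $1/n$. By Proposition~\ref{pro:basic}(i),
$$x_\gamma(y)=\max\{nb-\gamma\|Ae^{(p)}\|^{-2},0\}\,e^{(p)}\qquad\mbox{for all }\gamma>0.$$
The error is thus at least $nb=4^{-\mu-1}n^{-\mu}$, whatever $\gamma$ is. This excludes exponents above $\kappa'$.

\emph{Step 2: estimates within a block.} We return to general $\xd$ and $y$, and let $j\in J$. For $k\in Z$ we have $e_{k'}+e_p/n=l_j([Ae]_k-[Ae]_{k'}/\theta)$. Since $\sqrt s/\theta=sn^{\nu-1}\ge1$, it follows from \eqref{eq:dp} and \eqref{eq:far} that
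\begin{equation}\label{eq:tj}
\sum_{k\in Z}\Big|x_{k'}+\frac{x_p}n\Big|\le\frac sn\,t_j,\qquad t_j:=Cl_j\delta n^\nu .
\end{equation}
The contribution of the block to $\|x\|_1-\|Fx\|_1$ is the sum over $k\in H_j$ of
$$\chi_k:=|x_k|+|x_{k'}|+\frac{|x_p|}n-|[Fx]_k|\ \ge\ |x_{k'}|+\frac{|x_p|}n-\Big|x_{k'}+\frac{x_p}n\Big|\ \ge\ 0 .$$
Summing over $Z$, we find
\begin{equation}\label{eq:g1}
\|x_{Z'}\|_1+\frac sn|x_p|\le\Delta_j+\frac sn\,t_j,\qquad\mbox{and hence}\qquad\vartheta_j\le n\Delta_j+t_j .
\end{equation}
We also have $|x_k|+|x_{k'}|+|x_p|/n\le\chi_k+|[Fx]_k-\xd_k|+b_j$. Summing this over $Z$ and over $H_j$ gives
\begin{equation}\label{eq:g2}
\|x_{Z'}\|_1\le\Delta_j+sn^{-\mu-1},\qquad\|x_{I_j}\|_1\le\Delta_j+n^{-\mu}.
\end{equation}

\emph{Step 3: bounds for $\Delta$ and for the components in $Z'$.} By \eqref{eq:sum},
\begin{equation}\label{eq:g3}
\sum_j\min\{n^{-\mu-1},t_j\}\preceq\delta^{(\mu+1)/(\mu+1+\nu)}\le\delta^\kappa .
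\end{equation}
By \eqref{eq:g1}, the $j$th term of the sum in \eqref{eq:Delta} is at most $n^{-\mu}\Delta_j+\min\{n^{-\mu-1},t_j\}$. As $\min J\to\infty$, the terms $n^{-\mu}\Delta_j$ can be absorbed in the left-hand side. Thus $\Delta\preceq\delta^\kappa$ for both methods.

Next, \eqref{eq:g1} and \eqref{eq:g2} give $\|x_{Z'}\|_1\le\Delta_j+\frac sn\min\{n^{-\mu},t_j\}$. If $\nu\ge1$, then $s=1$ and \eqref{eq:g3} applies. If $\nu<1$, then $s\le2n^{2-2\nu}$, so the last term is at most $\min\{n^{-\mu},Cl_j\delta\sqrt n\}$. By \eqref{eq:sum}, these terms have a sum $\preceq\delta^{\kappa_{\max}}$. In both cases $\sum_{j\in J}\|x_{Z'}\|_1\preceq\delta^\kappa$.

\emph{Step 4: the components $x_p$.} By \eqref{eq:g1}, the blocks with $n\le6\log(1/\delta)$ contribute $\preceq\delta^\kappa$ to $\sum_{j\in J}|x_p|$. Consider a block with $n>6\log(1/\delta)$ and $x_p\ne0$. By symmetry we may assume $x_p>0$.

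Since $x\neq0$, its residual is $\tau\delta$, and $\xi:=A^*v$ is a subgradient of $\cR$ at $x$ for a positive multiple $v$ of $y-Ax$. From
$$\cR(\xd)\ge\langle v,A\xd-Ax\rangle\ge(\tau-1)\delta\|v\|$$
we get $\|v\|\le C/\delta$. The set $W:=(H_j\setminus Z)\cup Z'$ has $n$ elements, and
$$\xi_p-\frac1n\sum_{i\in W}\xi_i=\frac{2^{-n}v_p}{l_j}\le C\delta\,2^{-n/2}\le n^{-\mu-1}.$$
Here $\xi_p=1+\omega x_p$ and $\xi_i\le1+\omega|x_i|$, and $\xi_i\le-1$ if $x_i<0$. Let $n_-$ be the number of $i\in W$ with $x_i<0$. Using \eqref{eq:g2}, we conclude that
\begin{equation}\label{eq:g4}
\omega nx_p+2n_-\le\omega(\Delta_j+n^{-\mu})+n^{-\mu}.
\end{equation}
The right-hand side is less than $2$ for small $\delta$. Hence $n_-=0$, there is no cancellation in \eqref{eq:tj}, and $x_p\le t_j$. Combining this with \eqref{eq:g2} for $\omega=0$ and with \eqref{eq:g4} for $\omega=1/\eta$, we arrive at
$$|x_p|\le\Delta_j+\begin{cases}\min\{n^{-\mu},t_j\}&\mbox{for \eqref{eq:l1}},\\ \min\{(1+\eta)n^{-\mu-1},t_j\}&\mbox{for \eqref{eq:en}}.\end{cases}$$
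Now \eqref{eq:err}, \eqref{eq:sum} and \eqref{eq:g3} yield $\|e\|_1\preceq\delta^{\kappa'}$ for \eqref{eq:l1} and $\|e\|_1\preceq\delta^\kappa$ for \eqref{eq:en}. These exponents are exact by Step 1 and Lemma~\ref{lem:block}.
\end{proof}

In the opposite direction there is no restriction. We use blocks in which the $\ell^1$-norm prefers the exact solution by a narrow margin, and the quadratic term reverses this preference.

\begin{lemma}\label{lem:loss}
Let $0\le\kappa'<\kappa\le\kappa_{\max}$. Then there is a block operator with $\kappa_{\ell^1}(A)=\kappa$ and $\kappa_\eta(A)=\kappa'$. No choice of $\beta$ gives \eqref{eq:en} an exponent larger than $\kappa'$.
\end{lemma}

\begin{proof}
For the $j$th block let $n:=2^j$, $G_j:=\{p\}$ and $H_j:=\{k,i\}$ with $k:=4j+1$ and $i:=4n+3$. Put
$$b:=b_j=k^{-\mu-1},\qquad c:=i^{-\mu-1},\qquad\varrho:=\tfrac12(1-b^2)\in[\tfrac14,\tfrac12].$$
If $\kappa'>0$, write $\kappa'=(\mu+1)/(\mu+1+\nu)$ and let $\theta:=n^{-\nu}$. If $\kappa'=0$, let $\theta:=2^{-n}$. The matrices
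$$[A_jx]_k:=x_k+\varrho x_p,\qquad[A_jx]_i:=x_i+\varrho x_p,\qquad[A_jx]_p:=\theta x_p$$
satisfy (B2) and (B3). Let $A$ be the resulting block operator of order $\kappa$.

For $j\in J$, the contribution of the block to $\|x\|_1-\|Fx\|_1$ is $b^2|x_p|+\chi_k+\chi_i$, where $\chi_i:=|x_i|+\varrho|x_p|-|[Fx]_i|\ge0$ and $\chi_k$ is defined likewise. Together with \eqref{eq:dp} and \eqref{eq:far}, this gives three bounds for $\vartheta_j=|x_p|$:
$$\vartheta_j\le b^{-2}\Delta_j,\qquad\vartheta_j\le4(\Delta_j+c),\qquad\vartheta_j\le Cl_j\delta/\theta .$$

For $\omega=0$ we have $\Delta\preceq\delta^\kappa$ by \eqref{eq:Delta}. We use the first bound for $n\le1/\delta$, where $b^{-2}\preceq1$. We use the second for $n>1/\delta$, where the numbers $c$ have a sum at most $C\delta$. This yields $\|e\|_1\preceq\delta^\kappa$, and so $\kappa_{\ell^1}(A)=\kappa$.

For $\omega=1/\eta$ and $\kappa'>0$ we use $\vartheta_j\le4\Delta_j+C\min\{c,l_j\delta/\theta\}$. Since $\max_{j\in J}b_j\to0$, the terms with $\Delta_j$ in \eqref{eq:Delta} can be absorbed. Then \eqref{eq:sum} and \eqref{eq:err} give $\|e\|_1\preceq\delta^{\kappa'}$. Hence $\kappa_\eta(A)\ge\kappa'$, which is also true if $\kappa'=0$.

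For the reverse inequality, let $\omega=1/\eta$ and take
$$\xd:=be^{(k)}+ce^{(i)},\qquad\tilde x:=(b-c)e^{(k)}+(c/\varrho)e^{(p)},\qquad y:=A\tilde x .$$
Then $\|y-A\xd\|\le4\theta c$, and for large $j$
$$\cR(\xd)-\cR(\tilde x)=2c-\frac c\varrho+\omega\Big(bc-\frac{c^2}{2\varrho^2}\Big)\ge\omega bc-4b^2c-8\omega c^2\ge\frac{\omega bc}2 .$$
As $\tilde x$ has zero residual, every minimizer $x$ of \eqref{eq:en} satisfies $\cR(x)\le\cR(\tilde x)$. By convexity, $\cR(\xd)-\cR(x)\le(1+\omega)\|x-\xd\|_1$. So the error is at least a fixed multiple of $bc$. Since $\log(bc)/\log(4\theta c)\to\kappa'$ as $j\to\infty$, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu>0$, $\eta>0$ and $\tau>1$. For a pair $(\kappa_{\ell^1},\kappa_\eta)$ of real numbers the following assertions are equivalent.
\begin{itemize}
\item[(i)] It is the pair of exact exponents of an injective and bounded operator $A$.
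\item[(ii)] It is the pair of exact exponents of an injective and compact operator $A$ such that all $e^{(k)}$ lie in the range of $A^*$.
\item[(iii)] Both numbers lie in $[0,\frac{2\mu}{2\mu+1}]$, and
$$\kappa_{\ell^1}\ge\frac{\mu\,\kappa_\eta}{\mu+1-\kappa_\eta}.$$
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). Assume (i). The elements used at the beginning of the proof of Lemma~\ref{lem:block} have images of norm at most $\|A\|n^{-\mu-1/2}$, so both exponents are at most $\kappa_{\max}$. If $\kappa_\eta>0$, we apply Corollary~\ref{cor:rates} with $r=1$ and $\kappa<\kappa_\eta$, and let $\kappa\uparrow\kappa_\eta$. This proves (iii).

Assume (iii). If $\kappa_{\ell^1}<\kappa_\eta$, then $\kappa_{\ell^1}>0$ and Lemma~\ref{lem:gain} applies. If $\kappa_{\ell^1}>\kappa_\eta$, then Lemma~\ref{lem:loss} applies. If both numbers equal $\kappa>0$, we take the operator of order $\kappa$ without blocks and use Lemma~\ref{lem:block}. If both vanish, we take $[Ax]_k=2^{-k}x_k$ and test with $\xd=k^{-\mu-1}e^{(k)}$ and $y=0$.
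\end{proof}

Substituting $\kappa_{\ell^1}=\mu/(\mu+\nu)$ turns (iii) into \eqref{eq:intro}. By (ii), all these pairs occur under the assumptions of \cite{CHZ17}.

\begin{example}
Let $|\xd_k|\le k^{-2}$, so that $\mu=1$ and $\kappa_{\max}=2/3$. Whenever the elastic net attains the rate $\delta^{2/3}$, $\ell^1$-regularization attains at least $\delta^{1/2}$. There is a compact operator for which the elastic net attains $\delta^{2/3}$ up to logarithmic factors, while no parameter choice takes $\ell^1$-regularization beyond $\delta^{1/2}$. For another compact operator, $\ell^1$-regularization attains $\delta^{2/3}$ up to logarithmic factors, while the elastic net has no H\"older rate at all. The constructions do not involve $\eta$, so both statements hold for every fixed weight.
\end{example}

\section{Conclusions}

We have determined all pairs of convergence exponents that elastic-net regularization and $\ell^1$-regularization can have on the classes $|\xd_k|\le k^{-\mu-1}$. The relation between the methods is asymmetric. A H\"older rate for the elastic net always implies one for $\ell^1$-regularization, with a sharp loss in the exponent, whereas the converse fails for a fixed weight. Further $\ell^q$-penalties do not enlarge the possible gain, so the elastic net with a fixed weight is already extremal among these multi-parameter methods.

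Our results concern deterministic noise and the worst case over solid classes. We do not know whether Theorem~\ref{thm:comp}(c) extends to discontinuous rules such as the sequential discrepancy principle or the Lepski\u{\i} principle.

\end{document}
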